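# Graph Conditions for the Regularity of Network Resilience Against Structured Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for the structured stability radius of a network locate the zero of the structured pseudospectral abscissa, regarded as a function of the attack energy. We determine which sparsity patterns guarantee that this zero is regular. Perturbations are real, measured in the Frobenius norm and, in the main theorem, free of entrywise bounds. Three properties turn out to be equivalent when demanded of every Hurwitz matrix with finite radius: the worst-case rightmost eigenvalues at the radius are simple, the abscissa is Lipschitz there, and the exact Newton iteration converges locally Q-superlinearly. They hold if and only if the graph of protected edges obeys three closure rules, each involving at most four nodes. The radius is then locally Lipschitz in the system matrix. Every other pattern admits a stable network with a square-root singularity exactly at its radius. At positive energy nothing worse can occur, with or without entrywise bounds.

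## I. Introduction

A resilience certificate is useful only if it can be computed reliably and survives small modeling errors. For a linear network under attack, a natural certificate is the least energy that an adversary must spend on the edges available to it in order to cause instability. An operator usually knows which edges are exposed much better than it knows their weights. This leads us to ask whether the set of exposed edges alone can guarantee that the certificate is well behaved.

#### Literature review

Liu, Martínez and Cortés [1] compute the structured stability radius by applying Newton's method to the structured pseudospectral abscissa. Their theorems assume that the worst-case rightmost eigenvalue is simple and that its real part is sensitive to some unsaturated edge. They also assert that the abscissa is always locally Lipschitz in the energy [1, Sec. V-A]. That argument treats eigenvalues as Lipschitz functions of the matrix, and the assertion is false, even at the radius (Section VI-A).

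Similar hypotheses appear elsewhere. The optimality conditions of Katewa and Pasqualetti [2] assume a constraint Jacobian of full rank. The analysis in [3] assumes simple eigenvalues and sets aside *static points*, where the gradient of the real part vanishes. For unstructured real perturbations, static points are excluded in [4].

For unstructured complex perturbations, Gürbüzbalaban and Overton [6] proved Lipschitz continuity of the pseudospectral abscissa, settling a conjecture of Lewis and Pang [5]. A general semialgebraic result [7] gives Lipschitz behavior at sufficiently small energies, which need not include the radius. With real structure, the robustness margin can be discontinuous in the data [8], and a classical remedy adds complex uncertainty [9]. Graph conditions have been studied for a different question, namely whether a pattern contains a Hurwitz matrix [10], [11]. We know of no earlier classification of patterns by the regularity of the abscissa.

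#### Statement of contributions

Our main result gives this classification for arbitrary directed patterns without entrywise bounds. For the patterns that pass the test, we also exclude static points at the radius and prove that the radius, where finite, is locally Lipschitz in the Hurwitz matrix. Thus the discontinuity of [8] cannot occur for them. Two further results allow entrywise bounds. The first is a dimension-free Hölder estimate at positive energy, with the optimal exponent 1/2. The second shows that regularity persists whenever all self-loops can be attacked without bounds.

## II. Preliminaries

#### Notation

Let $\mathcal V=\{1,\dots,n\}$, with standard basis vectors $e_i$. For $F\subseteq\mathcal V$, we write $X_{FF}$, $X_{\cdot F}$ and $X_{F\cdot}$ for the principal submatrix, the columns and the rows of $X$ indexed by $F$. For real matrices, $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$. The norm $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm.

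#### Spectral abscissa and stability radius

Let $\alpha(A)$ be the largest real part of an eigenvalue of $A\in\mathbb R^{n\times n}$. For a closed convex set $\mathcal H\subseteq\mathbb R^{n\times n}$ containing $0$, define
$$
\alpha_{\epsilon,\mathcal H}(A)=\max_{\Delta\in\mathcal H,\ \|\Delta\|\le\epsilon}\alpha(A+\Delta),\qquad r_{\mathcal H}(A)=\inf\{\epsilon\ge0:\alpha_{\epsilon,\mathcal H}(A)\ge0\}.
$$
A maximizer is a *worst-case perturbation of energy $\epsilon$*. The abscissa is continuous in $(\epsilon,A)$ and nondecreasing in $\epsilon$.

For polyhedral $\mathcal H$, the map $\epsilon\mapsto\alpha_{\epsilon,\mathcal H}(A)$ is semialgebraic. On each side of any $\epsilon_0>0$ it therefore has a convergent Puiseux expansion in powers of $|\epsilon-\epsilon_0|^{1/q}$, for some integer $q\ge1$, which can be differentiated termwise [12].

#### Matrix perturbation theory

Let $\lambda$ be an eigenvalue of $B$ with algebraic multiplicity $m$, spectral projector $P$ and nilpotent part $N=(B-\lambda I)P$. For small $E$, denote the eigenvalues of $B+E$ near $\lambda$ by $\lambda+\zeta_1,\dots,\lambda+\zeta_m$. Expanding the resolvent in the contour integrals for their power sums [13, Ch. II] gives
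$$
\sum_k\zeta_k=\operatorname{Tr}(PE)+O(\|E\|^2),\qquad \sum_k\zeta_k^2=2\operatorname{Tr}(NE)+O(\|E\|^2).\tag{1}
$$
Vesentini's theorem [14] says that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $e^{A+s\Delta}$, it shows that $s\mapsto\alpha(A+s\Delta)$ is subharmonic on $\mathbb C$.

## III. Problem statement

An adversary replaces $\dot x=Ax$ by $\dot x=(A+\Delta)x$, where $\Delta$ is supported on a *pattern* $\mathcal E_p\subseteq\mathcal V\times\mathcal V$. Let $\mathcal S$ be the space of real matrices supported on $\mathcal E_p$. As in [1], the set $\mathcal H\subseteq\mathcal S$ may impose additional *saturation constraints* $\underline\Delta_{ij}\le\Delta_{ij}\le\overline\Delta_{ij}$, with $\underline\Delta_{ij}\le0\le\overline\Delta_{ij}$.

For Hurwitz $A$, write $f(\epsilon)=\alpha_{\epsilon,\mathcal H}(A)$ and $r=r_{\mathcal H}(A)$. With exact function values and derivatives, the Newton step is
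$$
\Psi(\epsilon)=\epsilon-f(\epsilon)/f'(\epsilon).
$$
We ask three questions.

1. For which patterns is $f$ Lipschitz near $r$, whatever the network?
2. Do these patterns also guarantee simple eigenvalues, fast convergence of $\Psi$ and stable dependence of $r$ on $A$?
3. How irregular can $f$ be for the other patterns?

The matrix $A$ is not restricted to the pattern, since the network may contain edges that cannot be attacked.

## IV. Regular attack patterns: closure of the protected graph

### A. Characterization of regular patterns

The entry $(j,i)$ carries the influence of node $i$ on node $j$. Accordingly, define the *protected graph* by
$$
i\to j\quad\Longleftrightarrow\quad(j,i)\notin\mathcal E_p,
$$
and let $\mathcal U=\{i:i\to i\}$ be the set of nodes with a protected self-loop.

We call $\mathcal E_p$ **closed** if the following rules hold for all $i,j\in\mathcal U$ and $h,k,l\in\mathcal V$. The nodes need not be distinct unless stated.

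- **(C1)** If $i\to k\to j$, then $i\to j$.
- **(C2)** If $h\to i\to j\to l$ and $i\ne j$, then $h\to l$.
- **(C3)** If $i\to k\to l\to i$ and $l\to k$, then $k,l\in\mathcal U$.

Taking $l=i$ in (C3) gives
$$
i\in\mathcal U\ \text{ and }\ i\to k\to i\quad\Longrightarrow\quad k\in\mathcal U.\tag{2}
$$

**Theorem IV.1** *(Classification of patterns).* Let $\mathcal H=\mathcal S$. The following are equivalent, where (ii)–(iv) are required for every Hurwitz $A$ with $r<\infty$.

- (i) $\mathcal E_p$ is closed.
- (ii) For every worst-case perturbation $\Delta$ of energy $r$, all rightmost eigenvalues of $A+\Delta$ are simple.
- (iii) $f$ is Lipschitz near $r$.
- (iv) $\Psi$ is defined in a punctured neighborhood of $r$, and $\Psi(\epsilon)-r=o(|\epsilon-r|)$.

If $\mathcal E_p$ is closed, the Hurwitz matrices with finite radius form an open set on which $r_{\mathcal S}$ is locally Lipschitz. Moreover, $\alpha_{\epsilon,\mathcal S}(A)$ is locally Lipschitz in $(\epsilon,A)$ wherever $\alpha_{\epsilon,\mathcal S}(A)>\alpha(A)$.

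If $\mathcal E_p$ is not closed, there are a Hurwitz $A$ and $a>0$ such that, as $t\downarrow0$,
$$
f(r+t)\sim a\sqrt t,\qquad \Psi(r+t)=r-t+o(t).
$$

The proof is completed in Section V-C. The graph enters through the space
$$
\mathcal Z=\{X\in\mathbb C^{n\times n}:X_{ij}=0\text{ whenever }i\not\to j\}.
$$
The matrices $e_je_i^T$ with $i\not\to j$ form a basis of $\mathcal S$. Hence $X\in\mathcal Z$ exactly when $\operatorname{Tr}(XE)=0$ for all $E\in\mathcal S$.

### B. Eigenvalues at the onset of instability

Given any real $A$, call $\Delta\in\mathcal S\setminus\{0\}$ *critical* if $A+\Delta$ is not Hurwitz, while $A+\Delta'$ is Hurwitz for all nearby $\Delta'\in\mathcal S$ of smaller norm. For Hurwitz $A$, every worst-case perturbation of energy $r_{\mathcal S}(A)$ is critical.

Fix a critical $\Delta$ and put $B=A+\Delta$, so that $\alpha(B)=0$. Let $\lambda$ be an eigenvalue of $B$ on the imaginary axis, with $m,P,N$ as in (1). Set $\Pi=P$ if $\lambda=0$ and $\Pi=P+\bar P$ otherwise. With $Q=I-\Pi$, define
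$$
\mathcal S_1=\{E\in\mathcal S:\Pi EQ=0\},\qquad\mathcal S_2=\{E\in\mathcal S:QE\Pi=0\}.
$$
The next lemma holds for every pattern. Its use of eigenvalue splitting follows Burke and Overton [15].

**Lemma IV.2** *(First-order conditions).*

- (a) $\lambda$ has a single Jordan block and $m\le2$. If $m=1$, then $P\notin\mathcal Z$.
- (b) There is $c\ge0$ with $\operatorname{Re}\operatorname{Tr}(PE)=c\langle\Delta,E\rangle$ for all $E\in\mathcal S$.
- (c) If $m=2$, there is $\kappa>0$ with $\operatorname{Tr}(NE)=\kappa\langle\Delta,E\rangle$ for all $E\in\mathcal S$.
- (d) If $c=0$, then $\Pi\in\mathcal Z$ and $\Delta$ is orthogonal to $\mathcal S_1+\mathcal S_2$.

*Proof.* Call $E\in\mathcal S$ *inward* if $\langle\Delta,E\rangle<0$. For such $E$, the matrix $B+tE$ is Hurwitz for small $t>0$.

Choose an inward $E_0$ with one nonzero entry. Then $\det(zI-B-tE_0)=p(z)-tq(z)$, where $q(z)=\operatorname{Tr}(\operatorname{adj}(zI-B)E_0)$. Stability forces $q(\lambda)\ne0$. The adjugate of $\lambda I-B$ is thus nonzero, so there is one Jordan block.

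The roots near $\lambda$ are $\lambda+(\omega t)^{1/m}+o(t^{1/m})$ for some $\omega\ne0$, and all $m$ branches occur. For $m\ge3$ one branch has positive real part, so $m\le2$. Also, $q/p=\operatorname{Tr}((zI-B)^{-1}E_0)$ has a pole of order $m$ at $\lambda$. Hence $\operatorname{Tr}(PE_0)\ne0$ if $m=1$, and $\operatorname{Tr}(NE_0)\ne0$ if $m=2$. This proves (a).

A real linear functional that is nonpositive on all inward directions is a nonnegative multiple of $\langle\Delta,\cdot\rangle$. Together with (1), this proves (b).

If $m=2$, then (1) gives $\zeta_{1,2}=\pm\sqrt{t\operatorname{Tr}(NE)}+o(\sqrt t)$ along $tE$. So $\operatorname{Tr}(NE)$ is real and nonpositive for inward $E$. It is nonzero at $E_0$, which proves (c).

If $c=0$, then $\Pi\in\mathcal Z$ by (b). For $E\in\mathcal S_1\cup\mathcal S_2$, the matrix $B+tE$ is block triangular with respect to $\operatorname{ran}\Pi\oplus\operatorname{ran}Q$. Its first diagonal block has trace $\operatorname{Tr}(\Pi B)+t\operatorname{Tr}(\Pi E)=0$, so it is never Hurwitz. Neither $E$ nor $-E$ is inward, which proves (d). ∎

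Two degeneracies remain, $m=2$ and $c=0$. The closure rules exclude both.

**Proposition IV.3** *(Simplicity).* If $\mathcal E_p$ is closed, then $m=1$.

**Proposition IV.4** *(Transversality).* If $\mathcal E_p$ is closed, then $c>0$.

Both are proved in the Appendix. Let $x,y$ be right and left eigenvectors for $\lambda$ with $y^*x>0$. Proposition IV.4 says that the projection of $\operatorname{Re}(yx^*)$ onto $\mathcal S$ is a positive multiple of $\Delta$. For closed patterns without saturation, Assumption 1 of [1] is therefore automatic at the radius.

## V. Sensitivity of network resilience: Lipschitz and Hölder behavior

### A. A bound valid for all structures

**Proposition V.1** *(Hölder estimate).* For any pattern, any saturation constraints, any real $A$ and $0<t\le\epsilon$,
$$
\alpha_{\epsilon+t,\mathcal H}(A)-\alpha_{\epsilon,\mathcal H}(A)\le(2\|A\|_2+3\epsilon)\sqrt{t/\epsilon}.
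$$

*Proof.* We use the classical two-constants argument on a Bernstein ellipse. Let $\Delta$ be worst-case of energy $\epsilon+t$, and put
$$
s(z)=\frac{z+2+z^{-1}}4,\qquad g(z)=\alpha\Big(A+\frac{\epsilon\,s(z)}{\epsilon+t}\Delta\Big)-\alpha_{\epsilon,\mathcal H}(A).
$$
The function $g$ is continuous and subharmonic for $z\ne0$. On $|z|=1$ we have $s(z)\in[0,1]$, so $g\le0$. On $|z|=e^2$ we have $|s(z)|\le\cosh^2 1<3$, so $g\le L:=2\|A\|_2+3\epsilon$. The maximum principle gives $g(z)\le\frac L2\log|z|$ between these circles.

Take $z=e^{2\theta}$ with $\sinh\theta=\sqrt{t/\epsilon}$. Then $s(z)=1+t/\epsilon$ and $\theta\le\sqrt{t/\epsilon}\le1$, and the estimate follows. ∎

### B. Construction of singular networks

**Proposition V.2** *(Necessity of the rules).* If $\mathcal E_p$ is not closed and $\mathcal H=\mathcal S$, there is a Hurwitz $A$ with $r<\infty$ whose unique worst-case perturbation of energy $r$ produces a double eigenvalue at $0$. For this matrix, $\liminf_{t\downarrow0}f(r+t)/\sqrt t>0$.

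*Proof.* We first find a real $M\in\mathcal Z$ of rank two, with nonzero eigenvalues $1,1$, such that $M^2\notin\mathcal Z$.

*Suppose (C3) fails.* If exactly one of $k,l$ lies in $\mathcal U$, call it $j$ and call the other $h$. Take $M=2e_je_j^T+e_je_h^T-e_he_j^T$, for which $(M^2)_{hh}=-1$. If neither lies in $\mathcal U$, let $M$ equal
$$
\begin{pmatrix}2&1&0\\0&0&1\\-2&-1&0\end{pmatrix}
$$
on the indices $(i,k,l)$ and vanish elsewhere. Then $(M^2)_{kk}=-1$.

*Suppose (C1) fails.* The nodes $i,k,j$ are distinct. Take $M=e_i(e_i+e_k)^T+(e_k+e_j)e_j^T$, for which $(M^2)_{ij}=1$.

*Suppose (C2) fails and (C3) holds.* If $h\not\to j$, then $h\notin\{i,j\}$. Take $M=(e_h+e_i)e_i^T+(e_i+e_j)e_j^T$, for which $(M^2)_{hj}=1$. If $h\to j$, then $l\notin\{i,j\}$ and $h\ne j$, and (2) gives $h\ne l$. Let $w$ be the indicator vector of the set $\{h,i\}$. Take $M=w(e_i+e_j)^T+e_j(e_j+e_l)^T$, for which $(M^2)_{hl}=1$.

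Now set $N=M-M^2$, $P=M+N$ and $B=N-(I-P)$. The Jordan form of $M$ shows that $B$ has a double eigenvalue $0$, with projector $P$ and nilpotent part $N$. Its other eigenvalues equal $-1$.

Since $M\in\mathcal Z$ and $N\notin\mathcal Z$, there is a nonzero $D\in\mathcal S$ with $\operatorname{Tr}(PE)=\operatorname{Tr}(NE)=\langle D,E\rangle$ on $\mathcal S$. By (1), the two small eigenvalues of $B+E$ satisfy
$$
\zeta_1+\zeta_2=\langle D,E\rangle+O(\|E\|^2),\qquad\zeta_1\zeta_2=-\langle D,E\rangle+O(\|E\|^2).\tag{3}
$$
Let $A=B-\delta D$ with $\delta>0$. If $\Delta\in\mathcal S$ and $\|\Delta\|\le\delta\|D\|$, then $E=\Delta-\delta D$ obeys
$$
\|E\|\le2\delta\|D\|,\qquad\langle D,E\rangle\le-\frac{\|E\|^2}{2\delta}.
$$
For small $\delta$ and $E\ne0$, the sum in (3) is therefore negative and the product is positive. So $A+\Delta$ is Hurwitz unless $\Delta=\delta D$. In particular, $A$ is Hurwitz and $r=\delta\|D\|$.

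Finally, the choice $E=tD/\|D\|$ corresponds to energy $r+t$. By (3), it yields an eigenvalue asymptotic to $\sqrt{\|D\|t}$. ∎

### C. Proof of the classification

*Proof of Theorem IV.1.* Suppose $\mathcal E_p$ is not closed, and take $A$ from Proposition V.2. It violates (ii) and (iii). By Proposition V.1, the leading Puiseux exponent of $f(r+t)$ is exactly $1/2$. Hence $f(r+t)/f'(r+t)=2t+o(t)$. This gives the stated asymptotics and violates (iv).

Suppose $\mathcal E_p$ is closed. Proposition IV.3 gives (ii). Write
$$
\alpha_{\epsilon,\mathcal S}(A')=\max_{D\in\mathcal S,\ \|D\|\le1}\alpha(A'+\epsilon D),
$$
and let $\mathcal K$ be the compact set of maximizers at $(r,A)$. Near $(r,A,D)$ with $D\in\mathcal K$, the objective is the maximum of the real parts of finitely many simple eigenvalues. Each is real analytic. Its $\epsilon$-derivative at that point is $cr$, which is positive by Proposition IV.4.

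For $(\epsilon,A')$ near $(r,A)$, all maximizers lie near $\mathcal K$. By compactness there are $L,c_0>0$ such that, near $(r,A)$, the abscissa is $L$-Lipschitz in $(\epsilon,A')$ and
$$
\alpha_{\epsilon',\mathcal S}(A')-\alpha_{\epsilon,\mathcal S}(A')\ge c_0(\epsilon'-\epsilon)\qquad(\epsilon'\ge\epsilon).\tag{4}
$$
This proves (iii). It also makes the leading Puiseux exponent of $f$ equal to $1$ on both sides of $r$. So $f(r+t)/f'(r+t)=t+O(|t|^{1+\nu})$ for some $\nu>0$, which proves (iv).

By (4) and continuity, the abscissa of each nearby $A'$ has a unique zero near $r$. By monotonicity this zero is $r_{\mathcal S}(A')$, and
$$
c_0\,|r_{\mathcal S}(A')-r_{\mathcal S}(A'')|\le L\|A'-A''\|.
$$

Finally, let $A$ be any real matrix with $\mu=\alpha_{\epsilon,\mathcal S}(A)>\alpha(A)$. Then $A-\mu I$ is Hurwitz with radius at most $\epsilon$, and (4) forces the radius to equal $\epsilon$. The Lipschitz property at $(\epsilon,A-\mu I)$ transfers to $(\epsilon,A)$ by translation. ∎

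### D. Saturation constraints

**Corollary V.3** *(Unbounded self-loops).* Suppose every self-loop belongs to $\mathcal E_p$ and has no saturation bounds. Allow arbitrary bounds on the other edges. Then (ii)–(iv) hold for every Hurwitz $A$, and $r_{\mathcal H}$ is locally Lipschitz on the Hurwitz matrices.

*Proof.* Multiples of $I$ are admissible, so $r<\infty$. Let $\Delta$ be worst-case of energy $r$, with diagonal part $\Delta_d$.

Suppose $\Delta_d=0$. For any fixed $\mu$ and small $t>0$, the perturbation $(1-t)\Delta+\mu tI$ lies in $\mathcal H$ and has norm below $r$. By (1), the real parts in a rightmost eigenvalue cluster sum to $t(\mu m-\operatorname{Re}\operatorname{Tr}(P\Delta))+O(t^2)$. This is positive if $\mu$ is large, a contradiction.

Hence $\Delta_d$ is critical for $A+\Delta-\Delta_d$ and the diagonal pattern, which is closed because $\mathcal U=\emptyset$. Proposition IV.3 gives (ii).

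It follows that $\alpha$ is Lipschitz near the compact set of worst-case matrices $A+\Delta$. Worst-case matrices for nearby data stay near this set. For $\epsilon<\epsilon'$, scaling an admissible perturbation of energy $\epsilon'$ by $\epsilon/\epsilon'$ keeps it in $\mathcal H$ and moves it by at most $\epsilon'-\epsilon$. So the abscissa is jointly Lipschitz near $(r,A)$. Adding multiples of $I$ gives the analogue of (4) with $c_0=1/\sqrt n$. The rest follows as in Theorem IV.1. ∎

## VI. Examples

### A. A three-node network with a persistent singularity

Let the five nonzero entries of
$$
A=\begin{pmatrix}0&1&-2\\0&-1&1\\0.1&0&0\end{pmatrix}
$$
be attackable. Here $1,3\in\mathcal U$ and $1\to2\to3$, but $1\not\to3$, so (C1) fails. The characteristic polynomial of $A+\Delta=[b_{ij}]$ is
$$
z^3-b_{22}z^2-b_{13}b_{31}z+b_{31}(b_{13}b_{22}-b_{12}b_{23}).
$$
For $\|\Delta\|\le0.1$ we have $b_{22}<0$ and $b_{13}b_{22}>b_{12}b_{23}>0$. The Routh–Hurwitz criterion then reduces to $b_{31}>0$, so $r=0.1$.

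Changing only $b_{31}$, to $-t$, gives $z^3+z^2-2tz-t$, which has a root asymptotic to $\sqrt t$. Thus $f$ is not Lipschitz at the radius. The same argument applies to all nearby weights on these five edges.

### B. Families of patterns

Two sufficient conditions are immediate. A pattern is closed if it contains all self-loops, or if its protected graph is transitive.

**Blocks.** *A nonempty pattern $K\times L$ is closed if and only if $K\cup L=\mathcal V$.* If $K\cup L=\mathcal V$ and $i\not\to j$, then every $k$ satisfies $i\not\to k$ or $k\not\to j$, which is transitivity. Conversely, a node outside $K\cup L$ has protected edges to and from every node. For a closed pattern, (2) then gives $\mathcal U=\mathcal V$, and (C1) gives $\mathcal E_p=\emptyset$.

In particular, attacks on entire rows are closed. This covers the unconstrained companion-matrix example of [1].

**Undirected patterns.** *A symmetric pattern is closed if and only if each component of the protected graph that meets $\mathcal U$ is complete, self-loops included.* For a closed pattern, (2) puts such a component inside $\mathcal U$, and (C1) makes it complete. Conversely, each rule involves only nodes of one such component.

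**Sparse patterns.** Call two distinct nodes neighbors if an attackable edge joins them in either direction. *If $\mathcal E_p\ne\emptyset$ and every node has fewer than $n/2$ neighbors, then $\mathcal E_p$ is closed if and only if it contains all self-loops.*

To see this, let the pattern be closed with $\mathcal U\ne\emptyset$. If $\mathcal U\ne\mathcal V$, then (2) makes every node of $\mathcal U$ a neighbor of every node outside it. If $\mathcal U=\mathcal V$, choose $i\not\to j$. Then (C1) makes every node a neighbor of $i$ or of $j$. In both cases some node has at least $n/2$ neighbors.

## VII. Conclusions

Without saturation, three local rules decide whether a pattern makes the structured pseudospectral abscissa Lipschitz at the stability radius of every stable network. They also guarantee simple, transversal eigenvalue crossings and a locally Lipschitz radius. When they fail, the worst behavior is exactly a square root.

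Our Newton statements concern exact evaluations and do not address the global optimization needed to evaluate the abscissa. We leave open the classification under general saturation constraints, and a necessary and sufficient condition for continuity of the radius alone.

## Appendix

Throughout, $\mathcal E_p$ is closed. By (C1), the relation $\to$ is a preorder on $\mathcal U$. Its *classes* are the sets of nodes of $\mathcal U$ related in both directions. For $F\subseteq\mathcal U$, the space $\mathcal Z_F=\{X_{FF}:X\in\mathcal Z\}$ is a unital algebra, so it contains the inverses of its invertible elements. In a suitable order its elements are block triangular, with diagonal blocks indexed by the intersections of $F$ with the classes.

**Lemma A.1.**

- (a) If $i,j$ lie in a class $C$ and $i\to k\to j$, then $k\in C$. Hence $(XY)_{CC}=X_{CC}Y_{CC}$ for $X,Y\in\mathcal Z$.
- (b) If $M\in\mathcal Z$ has rank two and nonzero eigenvalues $1,1$, then $M_{FF}$ is invertible for some $F\subseteq\mathcal U$ with $|F|=2$.

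*Proof.* (a) We have $k\to i$. This is given if $i=j$, and otherwise follows from (C2) applied to $k\to j\to i\to i$. Now use (2).

(b) The principal minors of order two sum to $1$, so some $M_{FF}$ with $F=\{k,l\}$ is invertible. Suppose $F\not\subseteq\mathcal U$. Then $M_{kk}M_{ll}=0$, so $k\to l\to k$, and by (2) neither node lies in $\mathcal U$.

Since $\operatorname{Tr}M=2$, some $M_{ii}$ is nonzero, and then $i\in\mathcal U$. The rank-two identity $M=M_{\cdot F}M_{FF}^{-1}M_{F\cdot}$ gives
$$
M_{ii}=\frac{M_{ik}M_{li}}{M_{lk}}+\frac{M_{il}M_{ki}}{M_{kl}}.
$$
A nonzero term on the right contradicts (C3). ∎

### Proof of Proposition IV.3

Suppose $m=2$. Then $N=uv^T$ has rank one, with $Bu=\lambda u$ and $v^TB=\lambda v^T$. Let $\hat N=N$ if $\lambda=0$ and $\hat N=N+\bar N$ otherwise. Put $\gamma=c/\kappa$. Lemma IV.2 gives
$$
M:=\Pi-\gamma\hat N\in\mathcal Z,\qquad T:=\operatorname{Im}N\in\mathcal Z,\qquad N\notin\mathcal Z.
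$$
The real matrix $M$ has the same row and column spaces as $\Pi$. Its rank is $d=2$ if $\lambda=0$ and $d=4$ otherwise, and all its nonzero eigenvalues equal $1$. Also,
$$
M-M^2=\gamma\hat N,\qquad MN=NM=N,\qquad MT=TM=T,\qquad T^2=0.\tag{5}
$$
We derive the contradiction $N\in\mathcal Z$ in three steps.

**Step 1: $N_{ij}=0$ whenever $i,j\in\mathcal U$ and $i\not\to j$.**

Suppose $N_{ij}\ne0$. This entry is real because $T\in\mathcal Z$, so $\hat N_{ij}\ne0$. We have $M_{ij}=0$, and $(M^2)_{ij}=0$ by (C1). Thus (5) gives $\gamma=c=0$.

By (C1) again, $E=\Pi e_je_i^T$ lies in $\mathcal S$, and hence in $\mathcal S_2$. But $\kappa\langle\Delta,E\rangle=\operatorname{Tr}(NE)=N_{ij}\ne0$, contradicting Lemma IV.2(d).

**Step 2: $M_{FF}$ is invertible for some $F\subseteq\mathcal U$ with $|F|=d$.**

For $d=2$ this is Lemma A.1(b), so let $d=4$. For each class $C$, Lemma A.1(a) gives $M_{CC}-M_{CC}^2=\gamma\hat N_{CC}$. If all these matrices are nilpotent, then $M_{\mathcal U\mathcal U}$ has spectrum in $\{0,1\}$ and trace $\operatorname{Tr}M=4$. Its principal minors of order four then sum to $1$, and we are done.

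Otherwise $\gamma\ne0$, and $R=\operatorname{Re}N_{CC}$ is not nilpotent for some class $C$. Restricting (5) to $C$ gives $RT_{CC}=T_{CC}R=T_{CC}^2=0$. Since $N_{CC}$ has rank one,
$$
0\ne R^2=N_{CC}^2=\operatorname{Tr}(N_{CC})\,N_{CC}=\operatorname{Tr}(R)\,N_{CC}.
$$
So $N_{CC}$ is real and has nonzero trace. Choose $a\in C$ with $u_av_a\ne0$, and rescale $u,v$ so that $u_a$ is real. Then $u$ and $v$ are real on $C$. The sets
$$
V_-=\{i:u_i\notin\mathbb R\},\qquad V_+=\{j:v_j\notin\mathbb R\}
$$
are nonempty because $\lambda$ is not real.

Let $j\in V_+$. Since $T_{aj}\ne0$, we have $a\to j$. Since $j\notin C$, Lemma A.1(a) gives $j\not\to a$. Thus $T_{ja}=0$, so $u_j$ is real. In fact $u_j=0$. For $j\in\mathcal U$ this follows from Step 1 applied to $N_{ja}$. For $j\notin\mathcal U$ it follows from $0=T_{jj}=u_j\operatorname{Im}v_j$.

Because $Mu=u$, row $j$ of $M$ annihilates $u$ and $\bar u$. In the four-dimensional row space of $\Pi$, the vectors with this property form the plane spanned by $\operatorname{Re}v^T$ and $\operatorname{Im}v^T$. As $M_{ja}=0$ and $v_a$ is real and nonzero, row $j$ is a multiple of $\operatorname{Im}v^T$.

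The rows indexed by $V_+$ are therefore supported on $V_+$. Together with $(\operatorname{Im}v)^TM=(\operatorname{Im}v)^T$, this shows that $M_{V_+V_+}$ has rank one and trace $1$.

By the transposed argument, every $i\in V_-$ satisfies $i\to a$, the columns indexed by $V_-$ are supported on $V_-$, and $M_{V_-V_-}$ has rank one and trace $1$. In particular, $V_-$ and $V_+$ are disjoint.

Let $V_0$ consist of the remaining nodes. Then $M$ is block upper triangular in the order $(V_-,V_0,V_+)$. The middle block has nonzero eigenvalues $1,1$. Its rank is at most $4-1-1=2$, since the ranks of the diagonal blocks sum to at most the rank of $M$.

Lemma A.1(b), applied to this block padded with zeros, supplies two nodes of $\mathcal U\cap V_0$. Add one node with nonzero diagonal entry from each of $V_-$ and $V_+$. These nodes lie in $\mathcal U$, and the resulting $M_{FF}$ is block triangular with invertible diagonal blocks.

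**Step 3: $N\in\mathcal Z$.**

The columns and rows indexed by $F$ span the column and row spaces of $M$. Since $N=MNM$, it follows that
$$
N=M_{\cdot F}\,Y\,M_{F\cdot},\qquad Y=M_{FF}^{-1}N_{FF}M_{FF}^{-1}.
$$
The matrix $Y$ has rank one, and it lies in $\mathcal Z_F$ by Step 1.

Suppose $N_{hl}\ne0$ with $h\not\to l$. There are $i,j\in F$ with $M_{hi}Y_{ij}M_{jl}\ne0$, so $h\to i\to j\to l$. Rule (C2) forces $i=j$. If the class of $i$ contained another node $i'$, then (C2) would give first $i'\to l$ and then $h\to l$. So this class is $\{i\}$.

Now consider
$$
0=\operatorname{Tr}N=\sum_{j,k\in F}Y_{jk}(M^2)_{kj}.
$$
A nonzero term has $k\to j$ by (C1). It also has $Y_{ji}Y_{ik}=Y_{jk}Y_{ii}\ne0$, so $j\to i\to k$. Thus $j=k=i$, and by Lemma A.1(a) the sum equals $Y_{ii}M_{ii}^2$. This is nonzero, because $M_{ii}$ is a diagonal block of the invertible block triangular matrix $M_{FF}$. The contradiction shows that $N\in\mathcal Z$ and completes the proof. ∎

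### Proof of Proposition IV.4

We know that $m=1$. Suppose $c=0$, so that $\Pi\in\mathcal Z$. Since $P\notin\mathcal Z$, we have $\lambda\ne0$ and $\operatorname{rank}\Pi=2$. Lemma A.1(b) gives $F=\{a,b\}\subseteq\mathcal U$ with $\Pi_{FF}$ invertible. Rows $a,b$ of $\Pi$ then form a basis of its row space, and likewise for columns.

We show that $\mathcal S=\mathcal S_1+\mathcal S_2$. By Lemma IV.2(d), this gives the contradiction $\Delta=0$.

**Case 1: $a\to b$, after relabeling if necessary.**

Take a basis element $e_le_h^T$ of $\mathcal S$, so that $h\not\to l$. By (C2), either $h\not\to a$ or $b\not\to l$. The closure rules are invariant under reversal of all arrows. Transposing and exchanging $a,b$ if necessary, we may assume $h\not\to a$.

If $e_h^T\Pi=0$, then $e_le_h^T\in\mathcal S_2$. Otherwise $\Pi_{ha}=0$ forces $\Pi_{hb}\ne0$, so $h\to b$. Then $b\not\to a$, since (C2) applied to $h\to b\to a\to a$ would give $h\to a$.

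Now $\Pi_{ha}=\Pi_{hl}=\Pi_{ba}=0$, while $\Pi_{hb}$ and $\Pi_{aa}$ are nonzero. Expanding in the two bases gives $\Pi e_l=s\Pi e_a$ and $e_h^T\Pi=te_b^T\Pi$ for some real $s,t$. Write
$$
e_le_h^T=(e_l-se_a)e_h^T+se_a(e_h-te_b)^T+st\,Qe_ae_b^T+st\,\Pi e_ae_b^T.
$$
The matrices $e_ae_h^T$ and $e_ae_b^T$ lie in $\mathcal S$, and so does $\Pi e_ae_b^T$ by (C1). Hence all four terms lie in $\mathcal S$. The first and third lie in $\mathcal S_1$, and the second and fourth lie in $\mathcal S_2$.

**Case 2: $a\not\to b$ and $b\not\to a$.**

In a real basis adapted to $\operatorname{ran}\Pi\oplus\operatorname{ran}Q$, write
$$
B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\qquad E=\begin{pmatrix}E_1&X\\Y&E_2\end{pmatrix},\qquad\phi(E)=(X,Y).
$$
The map $\mathcal LW=WB_1-B_2W$ is invertible because $B_1$ and $B_2$ have disjoint spectra. The graph of $W$ is invariant under $B+E$ when
$$
Y+(B_2+E_2)W=W(B_1+E_1+XW).
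$$
The implicit function theorem gives a solution $W=\mathcal L^{-1}Y+O(\|E\|^2)$. For $E\in\mathcal S$ we have $\operatorname{Tr}B_1=\operatorname{Tr}E_1=0$. The eigenvalues near $\lambda$ and $\bar\lambda$ therefore sum to
$$
\beta(\phi(E))+O(\|E\|^3),\qquad\text{where }\ \beta(X,Y)=\operatorname{Tr}(X\mathcal L^{-1}Y).
$$
Here $\beta$ is a nondegenerate quadratic form on a space of dimension $4(n-2)$.

Stability along inward directions gives $\beta\circ\phi\le0$ on an open half-space of $\mathcal S$. By evenness and continuity, the inequality holds on all of $\mathcal S$. This semidefinite form vanishes on $\mathcal S_1$ and on $\mathcal S_2$, so both lie in its radical. Thus $\phi(\mathcal S_1+\mathcal S_2)$ is $\beta$-orthogonal to $\phi(\mathcal S)$, and
$$
\dim\phi(\mathcal S)+\dim\phi(\mathcal S_1+\mathcal S_2)\le4(n-2).\tag{6}
$$

For $i\in\{a,b\}$, let $D_i=\{k:i\not\to k\}$ and $D_i'=\{k:k\not\to i\}$. Row $i$ of $\Pi$ vanishes on $D_i$. So the real vectors $w_i\in\ker\Pi$ supported on $D_i$ form a space of dimension at least $|D_i|-1$.

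The matrices $w_ae_a^T+w_be_b^T$ lie in $\mathcal S_1$. The map $\phi$ is injective on them, because rows $a,b$ of $\Pi$ are independent. Hence
$$
\dim\phi(\mathcal S_1)\ge|D_a|+|D_b|-2,\qquad\dim\phi(\mathcal S_2)\ge|D_a'|+|D_b'|-2,
$$
where the second inequality follows by transposition.

By (C1), $D_a\cup D_b'=D_b\cup D_a'=\mathcal V$. Since $\phi(\mathcal S_1)\cap\phi(\mathcal S_2)=\{0\}$, we obtain $\dim\phi(\mathcal S_1+\mathcal S_2)\ge2(n-2)$. With (6), this forces $\phi(\mathcal S)=\phi(\mathcal S_1+\mathcal S_2)$. Finally, $\mathcal S\cap\ker\phi\subseteq\mathcal S_1$, so $\mathcal S=\mathcal S_1+\mathcal S_2$. ∎
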